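\documentclass{article}
\usepackage[a4paper, margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The optimal order of the mean-square convergence rate\\ for linear push-sum algorithms with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
However its message weight is tuned, push-sum on a symmetric network has a mean-square rate of order at most the spectral gap $\gamma$. We study how far this can be improved when the weight is replaced by an arbitrary linear, time-invariant rule with local memory, common to all vertices and blind to the identity of senders and recipients.

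The answer is $\sqrt\gamma/\cJ^2$ per round, where $\cJ$ is an explicit short sum of square roots of Green function values. We construct an algorithm that attains this order, in mean square and almost surely, on every connected symmetric network, for a class of i.i.d.\ messaging schemes that includes synchronous and asynchronous gossip. It sends the same one-way messages as push-sum and uses no clock. For single-recipient gossip on every transitive network, we prove that no such rule has a mean-square rate of higher order, provided that the rate is also required on the transitive networks that are at least a third as well connected.

The formula gives $\sqrt\gamma$ on square tori of fixed dimension at least two, and at least $\sqrt\gamma/\log^2(4/\gamma)$ on every connected regular graph, up to constants. The squared logarithm cannot be removed: for single-recipient gossip on the $N$-cycle the optimal order is $1/(N\log^2N)$, even for rules tailored to that one graph.
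\end{abstract}

\section{Introduction}
\label{sec:intro}

In distributed averaging, the vertices of a network compute the mean of their inputs by local communication. The push-sum algorithm \cite{kempe,benezit} asks very little of the network. A vertex wakes up, sends a proportion $q$ of a value and of an auxiliary weight to a random neighbor, and expects no reply. It needs no common clock, and keeps no record of whom it has talked to.

The price is slow convergence. On a symmetric network with spectral gap $\gamma$, the mean-square rate per round is of order at most $\gamma$ for every $q$. With deterministic communication, one extra register per vertex improves $\gamma$ to $\sqrt\gamma$. For push-sum there is an obstacle: the random choice of a recipient creates an error as large as the message itself, and memory can amplify this error. This paper determines how much acceleration the obstacle leaves possible.

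{\bf Related work.} The almost sure (a.s.) rate of push-sum is a gap between Lyapunov exponents \cite{gg}, and second moments give computable bounds on it \cite{iutzeler,g22}. On transitive networks, Gerencs\'er and Kornyik reduced the second moment to one scalar equation over the spectrum, first for synchronous gossip \cite{gk24} and then for homogeneously correlated messaging \cite{gk25}. In \cite{gk25} they also show that the relevant root is convex in the message weight, so that the weight can be tuned efficiently. That equation and that tuning problem are our starting point. Their later work \cite{gk26} improves the bounds by changing the messaging process. We leave the messaging process as it is.

Acceleration by memory is well understood for fixed communication matrices \cite{olshevsky,yi}, and the spectral dimension is used to design iterations in \cite{berthier}. For randomized gossip with \emph{two-way} exchanges, shift registers were studied in \cite{cao,liu}. Accelerated rates were proved with a global iteration counter in \cite{loizou} and with a common clock in \cite{even}. In that setting an update is proportional to the difference of two neighboring values, which the sender of a push-sum message does not know.

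Several of our tools have precedents. Summing momentum registers with different decay rates was proposed for optimization in \cite{lucas}. For stochastic gradient descent, Yarotsky \cite{yarotsky} describes methods with memory by contours in the complex plane and balances acceleration against sampling noise. Testing mean-square stability by an $H^2$ loop gain is a standard method of control theory \cite{elia,bamieh}. So is the use of the Schwarz--Pick lemma to limit robust performance \cite{kt}; see \cite{yi} for a gain margin approach to deterministic consensus.

{\bf Contributions.} Let $P$ be the symmetric, irreducible matrix of recipient probabilities, let $\gamma$ be its spectral gap, and let $n(P)$ be the least integer $n\ge0$ with $4^{-n}\le\gamma$. Define
\begin{equation}\label{eq:main}
G(\beta)=\max_i\big[(\beta I+I-P)^{-1}\big]_{ii},\qquad
\cJ(P)=\sum_{\ell=0}^{n(P)}\sqrt{2^{-\ell}G(4^{-\ell})},\qquad
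\cR(P)=\frac{\sqrt\gamma}{\cJ(P)^2}.
\end{equation}
For transitive $P$ this needs only the spectrum, as then $G(\beta)=\frac1N\sum_j(\beta+1-\lambda_j)^{-1}$. Let $u$ be the probability that a given vertex wakes up in a step, so that a round consists of $1/u$ steps. Under the messaging assumptions of Section \ref{sec:model} we prove the following.
\begin{enumerate}
\item An explicit push-sum algorithm with $O(\log(4/\gamma))$ registers per vertex converges at a rate of order at least $u\cR(P)$. This holds in mean square, almost surely, and with high probability at finite times. Transitivity is not needed (Theorem \ref{thm:upper}).
\item For single-recipient gossip and every transitive $P$, the order $u\cR(P)$ is the best mean-square rate that a linear protocol, in the sense of \eqref{eq:protocol}, can guarantee over the transitive networks $P'$ with $I-P'\succeq\frac13(I-P)$. The amount of memory is unrestricted (Theorem \ref{thm:lower}).
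\item For single-recipient gossip on the cycle, the best mean-square rate of a linear protocol has order $u/(N\log^2N)$, with no requirement on other networks (Theorem \ref{thm:cycle}).
\end{enumerate}
The converse statements do not cover nonlinear or time-varying rules, longer messages, or rules that tell neighbors apart. We make no attempt to optimize absolute constants.

{\bf Layout.} Section \ref{sec:model} describes the messaging and the class of protocols. The algorithm is analyzed in Section \ref{sec:upper}, and its optimality is the subject of Section \ref{sec:lower}. Section \ref{sec:cases} evaluates the rate on families of graphs. The longer estimates are collected in the Appendix.

\section{Model description}
\label{sec:model}

There are $N\ge2$ vertices holding inputs $x(0)\in\mathbb R^N$ with mean $\bar x$. At step $t\ge0$, the diagonal matrix $U(t)$ has entries $U_v(t)\in\{0,1\}$ that mark the vertices which wake up. Column $v$ of the non-negative column-stochastic matrix $S(t)$ tells how a message of $v$ is divided among recipients. Ordinary push-sum is the recursion
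\begin{equation}\label{eq:plain}
x(t+1)=x(t)+q\,(S(t)-I)U(t)x(t),\qquad q\in[0,1],
\end{equation}
together with a second copy $w(t)$ started from $\one$. Vertex $i$ estimates $\bar x$ by $x_i/w_i$.

\begin{assumption}\label{ass:msg}
The messaging satisfies the following.
\begin{enumerate}
\item The pairs $(U(t),S(t))$ are i.i.d.
\item The columns of $S(t)$ are independent of each other and of $U(t)$, and $\E S(t)=P$.
\item $\E U_v=u>0$ for all $v$, and $\Var(\sum_vc_vU_v)\le u\sum_vc_v^2$ for all $c\in\mathbb R^N$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:net}
$P$ is symmetric and irreducible.
\end{assumption}

For the homogeneous correlations $\E[U_iU_v]=\alpha u$, $i\neq v$, of \cite{gk25}, the variance condition holds whenever $\alpha\le u$. We call the messaging \emph{single-recipient} if every column of $S(t)$ is a coordinate vector. We call $P$ \emph{transitive} if the permutations preserving $P$ act transitively on the vertices.

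\begin{example}
In asynchronous gossip one uniformly chosen vertex wakes up, so $u=1/N$. In synchronous gossip all vertices do, so $u=1$. In both cases the sender $v$ picks one recipient $i$ with probability $p_{iv}$.
\end{example}

\begin{example}
On a regular graph, Assumption \ref{ass:msg} also covers Examples 2 and 3 of \cite{gk25}. In the first, a random vertex either broadcasts or picks one neighbor. In the second, each vertex divides its message evenly among independently activated outgoing edges.
\end{example}

A \emph{linear protocol} gives each vertex a state $Z_i\in\mathbb R^r$, with $r$ arbitrary, and updates it by
\begin{equation}\label{eq:protocol}
Z_i(t+1)=F_{U_i(t)}Z_i(t)+\mathbf b\sum_vS_{iv}(t)U_v(t)\,\mathbf c^\top Z_v(t).
\end{equation}
Here $F_0,F_1$ are real $r\times r$ matrices and $\mathbf b,\mathbf c\in\mathbb R^r$. Thus a vertex that wakes up sends the number $\mathbf c^\top Z_v$, and incoming numbers are added to the state along $\mathbf b$. We require a vector $\mathbf m\ne0$ with
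\[
\mathbf m^\top F_0=\mathbf m^\top=\mathbf m^\top(F_1+\mathbf b\mathbf c^\top),
\]
so that the \emph{mass} $\sum_i\mathbf m^\top Z_i$ is conserved. Recursion \eqref{eq:plain} is the case $r=1$, $F_0=1$, $F_1=1-q$, $\mathbf b=q$, $\mathbf c=1$.

The protocol is run in two copies, for values and for weights. The value copy minus $\bar x$ times the weight copy lies in the subspace $\mathcal X_0$ of states with zero mass. We therefore measure performance by
\[
\varrho=\sup_{Z(0)\in\mathcal X_0}\ \limsup_{t\to\infty}\big(\E\|Z(t)\|^2\big)^{1/(2t)},
\]
and call $1-\varrho$ the \emph{mean-square rate}. For \eqref{eq:plain}, this is the second moment quantity behind the bounds of \cite{g22,gk24,gk25}. Taking expectations in \eqref{eq:plain} shows that its rate is at most $u\gamma$.

We write $L=I-P$, with eigenvalues $0=\theta_1<\theta_2=\gamma\le\dots\le\theta_N\le2$, and put $\lambda_j=1-\theta_j$ and $k_\ell=2^{-\ell}$. The spectral measure $\mu_i$ is defined by $[h(L)]_{ii}=\int h\,d\mu_i$. Directly from \eqref{eq:main},
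\begin{equation}\label{eq:Gfacts}
G(1)\ge\tfrac13,\qquad G(\beta)\le G(\beta/4)\le4G(\beta),\qquad \mu_i([0,4\beta])\le5\beta G(\beta).
\end{equation}
Unless stated otherwise, $C$ and the constants implied by $\lesssim$, $\gtrsim$, $\asymp$ are absolute.

\section{Low-complexity rate guarantees with memory}
\label{sec:upper}

The algorithm needs only bounds on the gap and on the Green function. Call an integer $n\ge0$ and numbers $g_0,\dots,g_n$ \emph{admissible} for $P$ if
\[
4^{-n}\le\gamma,\qquad g_\ell\ge G(4^{-\ell})\quad(0\le \ell\le n),\qquad g_\ell\le g_{\ell+1}\le4g_\ell\quad(0\le\ell<n).
\]
By \eqref{eq:Gfacts}, the choice $n=n(P)$, $g_\ell=G(4^{-\ell})$ is admissible. With a large absolute constant $K$, set
\begin{equation}\label{eq:param}
\cJ=\sum_{\ell=0}^n\sqrt{k_\ell g_\ell},\quad d_\ell=K\cJ\sqrt{k_\ell g_\ell},\quad y_\ell=\sum_{j=0}^\ell d_j,\quad
\nu_\ell=\frac{k_\ell}{y_\ell},\quad a_\ell=\frac1{y_\ell^2}-\frac1{y_{\ell+1}^2},
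\end{equation}
where $y_{n+1}=\infty$. Besides $x_i$, vertex $i$ keeps registers $m_{0,i},\dots,m_{n,i}$, which start at zero. The update is
\begin{equation}\label{eq:alg}
\begin{aligned}
x(t+1)&=x(t)+U(t)\sum_{\ell=0}^na_\ell\,m_\ell(t),\\
m_\ell(t+1)&=m_\ell(t)-\nu_\ell U(t)m_\ell(t)+(S(t)-I)U(t)x(t).
\end{aligned}
\end{equation}
A vertex that neither wakes up nor receives a message does nothing. This is a linear protocol with mass $\one^\top(x+\sum_\ell q_\ell m_\ell)$, where $q_\ell=a_\ell/\nu_\ell$. One can read it as push-sum with $n+1$ message weights $q_\ell$. The amount transferred with weight $q_\ell$ is held in a reservoir, of which a fraction $\nu_\ell$ is released at each wake-up.

The weight copy starts from $w(0)=\one$ with empty registers. Weights can now be negative, so vertex $i$ sets $\widehat x_i(t)=x_i(t)/w_i(t)$ if $w_i(t)\ge1/2$, and keeps its previous estimate otherwise.

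\begin{theorem}\label{thm:upper}
There are absolute constants $K,C$ such that the following holds under Assumptions \ref{ass:msg} and \ref{ass:net}. Let $n,g_0,\dots,g_n$ be admissible and put
\[
R=\frac{u\nu_n}{32}=\frac{u\,2^{-n}}{32K\cJ^2}.
\]
Then algorithm \eqref{eq:alg} has $\varrho\le1-R$. For every $t\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:finite}
\max_i|\widehat x_i(t)-\bar x|\le\exp\Big(-Rt+C\log^2\frac{N}{R\delta}\Big)\,\|x(0)-\bar x\one\|_2 .
\end{equation}
Moreover $\limsup_t\frac1t\log\max_i|\widehat x_i(t)-\bar x|\le-R$ a.s. For $n=n(P)$ and $g_\ell=G(4^{-\ell})$ we have $R\asymp u\cR(P)$.
\end{theorem}

The parameters come from a trade-off. Register $\ell$ damps the eigenvalues of $L$ near $k_\ell^2$. We will see that these eigenvalues feed back a fraction $O(k_\ell g_\ell/d_\ell)$ of the noise, while the rate is proportional to $k_n/\sum_\ell d_\ell$. The choice \eqref{eq:param} minimizes $\sum_\ell d_\ell$ subject to $\sum_\ell k_\ell g_\ell/d_\ell=1/K$.

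For the proof we use the rescaled state $Z=(x,m_0/y_0,\dots,m_n/y_0)$, with coordinates $Z_\alpha$. The update reads
\[
Z(t+1)=M(t)Z(t),\qquad M(t)=I+\sum_vU_v(t)\Gamma_v(t),
\]
where $\Gamma_v$ depends only on column $v$ of $S$ and has range in $\mathcal X_0$. Let $\bar M=\E M(t)$. For a fixed state $Z$ and a linear functional $\varphi$, conditioning on $U$ and using Assumption \ref{ass:msg} gives
\begin{equation}\label{eq:var}
\Var\varphi(MZ)=\Var\Big(\sum_vU_v\E\varphi(\Gamma_vZ)\Big)+u\sum_v\Var\varphi(\Gamma_vZ)\le u\sum_v\E\,\varphi(\Gamma_vZ)^2 .
\end{equation}
Put $\rho=\sqrt{1-2R}$ and define quadratic forms on $\mathcal X_0$ by
\[
Q_\alpha(Z)=u\sum_{t\ge0}\rho^{-2t-2}(\bar M^tZ)_\alpha^2 .
\]

\begin{lemma}\label{lem:gain}
If $K$ is a large enough absolute constant, then:
\begin{enumerate}
\item $\bar M$ has spectral radius less than $\rho$ on $\mathcal X_0$, and $Q_\alpha(Z)\le R^{-C}\|Z\|^2$ there;
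\item every random state $Z$ independent of $S$ satisfies
$\max_\alpha\sum_v\E\,Q_\alpha(\Gamma_vZ)\le\frac1{128}\max_\alpha\E Z_\alpha^2$.
\end{enumerate}
\end{lemma}

The proof is in Appendices \ref{app:transfer} and \ref{app:gain}. We fix such a $K$. The lemma controls both the error and the weights. Let $W(t)$ be the state of the weight copy and $W_*=W(0)=(\one,0,\dots,0)$.

\begin{prop}\label{prop:ms}
For $Z(0)\in\mathcal X_0$ we have $\E\|Z(t)\|^2\le(N/R)^C\rho^{2t}\|Z(0)\|^2$. Furthermore, $\E(W(t)-W_*)_\alpha^2\le1/64$ for all $t$ and $\alpha$.
\end{prop}

\begin{proof}
Let $Z(0)\in\mathcal X_0$ be bounded, possibly random, and independent of the updates. The terms of
\[
Z(t)=\bar M^tZ(0)+\sum_{t'<t}\bar M^{t-1-t'}(M(t')-\bar M)Z(t')
\]
are orthogonal. Applying \eqref{eq:var} conditionally on the past, we get
\[
\sum_{t\le T}\rho^{-2t}\E Z_\alpha(t)^2\le\sum_{t\ge0}\rho^{-2t}\E(\bar M^tZ(0))_\alpha^2+\sum_{t\le T}\rho^{-2t}\sum_v\E\,Q_\alpha(\Gamma_v(t)Z(t)).
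\]
The last sum equals $\sum_v\E Q_\alpha(\Gamma_vZ')$, where $Z'$ is an independent centered Gaussian vector with covariance $\sum_{t\le T}\rho^{-2t}\E Z(t)Z(t)^\top$. By Lemma \ref{lem:gain}, it is at most $1/128$ times the maximum over $\alpha$ of the left side. Absorbing it and letting $T\to\infty$ gives
\begin{equation}\label{eq:smallgain}
\max_\alpha\sum_{t\ge0}\rho^{-2t}\E Z_\alpha(t)^2\le2\max_\alpha\sum_{t\ge0}\rho^{-2t}\E(\bar M^tZ(0))_\alpha^2 .
\end{equation}
The first claim follows from part 1 of the lemma, since $u\ge R$ and there are $N(n+2)\le N/R$ coordinates.

For the second claim, note that $\bar MW_*=W_*$ and
\[
W(t)-W_*=\sum_{t'<t}M(t-1)\cdots M(t'+1)\,(M(t')-I)W_* .
\]
The term with index $t'$ has mean zero given the later matrices, so these terms are orthogonal too. It has the law of $Z(t-1-t')$ for the initial state $Z(0)=(M'-I)W_*$, where $M'$ is an independent copy of $M(0)$. Hence $\E(W(t)-W_*)_\alpha^2$ is at most the left side of \eqref{eq:smallgain} for this initial state. By \eqref{eq:var}, the right side is at most $2\max_\alpha\sum_v\E Q_\alpha(\Gamma_vW_*)\le1/64$.
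\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Proposition \ref{prop:ms} gives $\varrho\le\rho\le1-R$. Let $\Lambda=(N/R)^C$ be its prefactor, where we may assume $C\geq 1$. Set
\[
b=\lceil\log(3N/\delta)\rceil,\qquad h=\lceil R^{-1}\log(b\Lambda/\delta)\rceil,\qquad t_0=\max(0,t-bh).
\]
We claim that, with probability at least $1-2\delta/3$, every vertex has $w_i\ge1/2$ at some time in $[t_0,t]$. This is trivial if $t_0=0$. Otherwise divide $[t_0,t]$ into $b$ blocks of length $h$. If $H$ is the product of the updates in the block starting at $t'$, then
\[
W(t'+h)=HW_*+H(W(t')-W_*).
\]
The second term has mean square norm at most $\Lambda^2e^{-2Rh}/64$. So, outside an event of probability $\delta/3$, its norm is at most $1/4$ in all blocks. The first terms are independent across blocks. By Chebyshev's inequality, the $w_i$ coordinate of each is at least $3/4$ with probability at least $3/4$. As $N4^{-b}\le\delta/3$, the claim follows.

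Now let $Z(t)$ be the value copy minus $\bar xW(t)$. On the event just described, the left side of \eqref{eq:finite} is at most $2\sup_{t'\ge t_0}\|Z(t')\|$. We also have
\[
\E\sum_{t'\ge t_0}\|Z(t')\|^2\le(\Lambda/R)\,e^{-2Rt_0}\|x(0)-\bar x\one\|^2 .
\]
Markov's inequality at level $\delta/3$ yields \eqref{eq:finite}, because $Rbh\lesssim\log^2(N/(R\delta))$. The a.s.\ statement follows from the Borel--Cantelli lemma with $\delta=t^{-2}$. The last statement holds since $2^{-n(P)}\asymp\sqrt\gamma$.
\end{proof}

\section{Optimizing over all linear protocols}
\label{sec:lower}

In this section the messaging is single-recipient, and the law of $U$ is fixed and satisfies Assumption \ref{ass:msg}. The law of $S$ is then determined by the network. We write $\varrho(\Pi,P)$ for the factor $\varrho$ of the linear protocol $\Pi$ on the network $P$.

Optimality of acceleration is usually stated for a class of networks, such as those with a given gap. We use a class that retains the whole spectral profile. For transitive $P$, let $\mathcal C(P)$ consist of the symmetric, stochastic, transitive matrices $P'$ on the same vertex set with $I-P'\succeq\frac13(I-P)$.

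\begin{theorem}\label{thm:lower}
For single-recipient messaging and every transitive $P$ satisfying Assumption \ref{ass:net},
\[
\sup_\Pi\ \inf_{P'\in\mathcal C(P)}\big(1-\varrho(\Pi,P')\big)\ \asymp\ u\,\cR(P),
\]
where the supremum is over linear protocols with any finite number of registers.
\end{theorem}

On the cycle, even exact knowledge of the network does not help.

\begin{theorem}\label{thm:cycle}
For single-recipient messaging and the simple random walk $P$ on the cycle with $N\ge3$ vertices,
\[
\sup_\Pi\big(1-\varrho(\Pi,P)\big)\ \asymp\ \frac{u}{N\log^2N}.
\]
\end{theorem}

Both proofs rest on a form of the spectral equation of \cite{gk24,gk25} that is valid for every protocol. Put $\bar F=(1-u)F_0+uF_1$ and
\[
f(z)=u\,\mathbf c^\top(zI-\bar F)^{-1}\mathbf b .
\]
This real rational function does not depend on the network, and $f(\infty)=0$. Exteriors of discs are understood to include $\infty$.

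\begin{prop}\label{prop:secular}
Let $P$ be transitive, satisfy Assumption \ref{ass:net}, and let $\varrho(\Pi,P)<\rho<1$. Then $f(1)=1$, the function $1/f$ omits $\lambda_2,\dots,\lambda_N$ on $|z|>\varrho(\Pi,P)$, and
\begin{equation}\label{eq:secular}
\frac1N\sum_{j>1}(1-\lambda_j^2)\int_{-\pi}^{\pi}\left|\frac{f(\rho e^{\ii\phi})}{1-\lambda_jf(\rho e^{\ii\phi})}\right|^2\frac{d\phi}{2\pi}\le u .
\end{equation}
\end{prop}

\begin{proof}
On an eigenspace of $P$ with eigenvalue $\lambda$, the mean update is $\bar F+u\lambda\mathbf b\mathbf c^\top$. Its characteristic polynomial is $\chi-\lambda\psi$, where $\chi(z)=\det(zI-\bar F)$ and $\psi=\chi f$. States in the eigenspaces with $j>1$ have zero mass, so $\chi-\lambda_j\psi$ has no root in $|z|>\varrho$. Thus $1/f=\chi/\psi$ omits $\lambda_j$ there. Conservation of mass gives $\chi(1)=\psi(1)$. This value is nonzero because $\chi(1)\ne\lambda_2\psi(1)$, so $f(1)=1$.

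Let $h_t(\lambda)=\mathbf c^\top(\bar F+u\lambda\mathbf b\mathbf c^\top)^t\mathbf b$, so that
\begin{equation}\label{eq:gen}
\sum_{t\ge0}h_t(\lambda)z^{-t-1}=\frac1u\cdot\frac{f(z)}{1-\lambda f(z)} .
\end{equation}
Start from $Z_i(0)=\varphi_i\mathbf b$, where $\varphi$ is a unit eigenvector of $P$ for $\lambda_2$, and let $X_v(t)=\mathbf c^\top Z_v(t)$. The deviation of one step from its conditional mean has two parts. The first depends only on $U(t)$ and the past. The second is the input $\epsilon(t)=(S(t)-P)U(t)X(t)$ along $\mathbf b$, which is centered given $U(t)$ and the past. All these parts are mutually orthogonal. Dropping those of the first kind gives
\[
\E\|X(t)\|^2\ge h_t(\lambda_2)^2+\sum_{t'<t}\E\|h_{t-1-t'}(P)\epsilon(t')\|^2 .
\]
Functions of a transitive $P$ have constant diagonal. So for any real function $h$,
\[
\E\|h(P)\epsilon(t)\|^2=u\sum_v\E X_v(t)^2\Big(\sum_ip_{iv}[h(P)^2]_{ii}-[P^2h(P)^2]_{vv}\Big)
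=\frac uN\sum_{j>1}(1-\lambda_j^2)h(\lambda_j)^2\ \E\|X(t)\|^2 .
\]
The sum $\Sigma=\sum_t\rho^{-2t}\E\|X(t)\|^2$ is finite as $\rho>\varrho$, and positive as $f\not\equiv0$. By \eqref{eq:gen} and Parseval's identity, the last two displays show that $\Sigma$ is at least $\Sigma/u$ times the left side of \eqref{eq:secular}.
\end{proof}

\begin{remark}
For ordinary synchronous push-sum, $f(z)=q/(z-1+q)$. Equality in \eqref{eq:secular}, with $\xi=\rho^2$, then reads
$\frac{q^2}N\sum_{j>1}\frac{1-\lambda_j^2}{\xi-(1-q+q\lambda_j)^2}=1$, the equation of \cite[Theorem 2]{gk24}. Tuning $q$ thus explores a one-parameter family of functions $f$, and we now optimize over all of them.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $n=n(P)$. Every $P'\in\mathcal C(P)$ has gap at least $\gamma/3$ and Green function at most $3G$. So the integer $n+1$ and $g_\ell=3G(4^{-\ell})$ are admissible for the whole class, and Theorem \ref{thm:upper} gives a rate $\gtrsim u\cR(P)$.

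For the converse, fix a protocol and a number $\rho$ with $\sup_{P'\in\mathcal C(P)}\varrho(\Pi,P')<\rho<1$. It suffices to prove $1-\rho\lesssim u\cR(P)$.

\emph{Step 1: a self-map of the half-plane.} For $a\ge1$ let
\[
P_a=(I+aL)^{-1}=\frac1{1+a}\sum_{j\ge0}\Big(\frac{a}{1+a}P\Big)^j .
\]
Since $a\theta/(1+a\theta)\ge\theta/3$ on $[0,2]$, we have $P_a\in\mathcal C(P)$. By Proposition \ref{prop:secular}, $f$ omits all the values $1+a\gamma$, that is, the half-line $[1+\gamma,\infty)$, on a neighborhood of $|z|\ge\rho$. It has no pole there either, because near a pole it would take all large values. Put
\[
s=\frac{z-\rho}{z+\rho},\qquad s_*=\frac{1-\rho}{1+\rho},\qquad \zeta(s)=\sqrt{1+\gamma-f(z)},
\]
with the principal square root. On the closed right half-plane, including $\infty$, the function $\zeta$ is holomorphic with positive real part. It is real on the positive axis, with $\zeta(s_*)=\sqrt\gamma$ and $\zeta(1)=\sqrt{1+\gamma}$. The Schwarz--Pick lemma and Poisson's formula give
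\begin{equation}\label{eq:pick}
\Big|\log\frac{\zeta(s)}{\zeta(s')}\Big|\le\Big|\log\frac s{s'}\Big|\quad(s,s'>0),\qquad\quad
\int_{\mathbb R}\frac{\re\zeta(\ii\omega)}{s_*^2+\omega^2}\,d\omega=\frac{\pi\sqrt\gamma}{s_*}.
\end{equation}
Inequality \eqref{eq:secular} for $P_a$ implies
\begin{equation}\label{eq:budget}
\frac1N\sum_{j>1}\int_{\mathbb R}\frac{2a\theta_j\,|f|^2}{|a\theta_j-\gamma+\zeta(\ii\omega)^2|^2}\,\frac{d\omega}{\pi(1+\omega^2)}\le u .
\end{equation}

\emph{Step 2: the square-root bound.} Letting $a\to\infty$ in \eqref{eq:secular} shows that the mean of $|f|^2$ on $|z|=\rho$ is at most $2u$. Apply the Cauchy--Schwarz inequality to the expansion of $f$ at $\infty$. For $s\in(0,1]$ this gives
\[
f(z)^2\le\frac{2u}{(z/\rho)^2-1}\le\frac u{2s}.
\]
Hence $s_*\le u/2$ and $\zeta(u)\ge1/2$. By \eqref{eq:pick}, $\zeta(s)/s$ is non-increasing, so
\begin{equation}\label{eq:crude}
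1\le2u\sqrt\gamma/s_* .
\end{equation}

\emph{Step 3: a band of frequencies for each scale.} For $12\le\ell\le n$ we have $\sqrt\gamma<50k_\ell<1$, so there is $s_\ell\in(s_*,1)$ with $\zeta(s_\ell)=50k_\ell$. Define
\[
I_\ell=\big\{\omega:\ s_\ell/3\le|\omega|\le3s_\ell,\quad 2k_\ell\le|\zeta(\ii\omega)|\le1200k_\ell\big\}.
\]
Consider the harmonic measure on the imaginary axis seen from $s_\ell$. The first condition has probability $\frac2\pi\arctan\frac43>\frac7{12}$. The bounded harmonic function $\re\big[(\log(\zeta/(50k_\ell)))^2\big]$ vanishes at $s_\ell$. So the mean of $\log^2|\zeta/(50k_\ell)|$ equals the mean of $(\arg\zeta)^2$, which is at most $\pi^2/4$. As $50e^{-\pi}>2$ and $50e^\pi<1200$, the second condition fails with probability at most $1/4$. The density of the harmonic measure is at most $1/(\pi s_\ell)$, and therefore $|I_\ell|\ge s_\ell$.

By \eqref{eq:pick}, any two of the $s_\ell$ differ by a factor of at least 2. So no point lies in more than four bands. Since $s_*^2+\omega^2\le10s_\ell^2$ on $I_\ell$, the identity in \eqref{eq:pick} gives
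\begin{equation}\label{eq:first}
\sum_{\ell=12}^n\frac1{s_\ell^2}\int_{I_\ell}\re\zeta\,d\omega\lesssim\frac{\sqrt\gamma}{s_*}.
\end{equation}

\emph{Step 4: the noise in a band.} Let $\sigma_\ell$ be the fraction of the $N$ eigenvalues of $L$ that lie in $[k_\ell^2,4k_\ell^2)$. Fix $12\le\ell\le n$, such an eigenvalue $\theta$, and $\omega\in I_\ell$. Substitute $a\theta-\gamma=h^2$ and let $h$ run over $[|\zeta|,|\zeta|+\re\zeta]$. Then $a\in[1,10^7]$ and $a\theta\ge|\zeta|^2$. One of the factors of $|h^2+\zeta^2|=|\zeta-\ii h|\,|\zeta+\ii h|$ is at most $3\re\zeta$, and the other is at most $3|\zeta|$. Thus
\[
\int_1^{10^7}\frac{a\theta\,da}{|a\theta-\gamma+\zeta^2|^2}\ge\frac{2|\zeta|}{81\,\theta\re\zeta}\ge\frac1{81\,k_\ell\re\zeta}.
\]
On $I_\ell$ we also have $|\omega|\le3$ and $|f|\ge1-|\zeta|^2\ge1/2$. Integrating \eqref{eq:budget} over $a\in[1,10^7]$ now gives
\begin{equation}\label{eq:second}
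\sum_{\ell=12}^n\frac{\sigma_\ell}{k_\ell}\int_{I_\ell}\frac{d\omega}{\re\zeta}\lesssim u .
\end{equation}

\emph{Step 5: conclusion.} The Cauchy--Schwarz inequality, applied to \eqref{eq:first} and \eqref{eq:second}, yields
\[
\sum_{\ell=12}^n\sqrt{\frac{\sigma_\ell}{k_\ell}}\le\sum_{\ell=12}^n\sqrt{\frac{\sigma_\ell}{k_\ell}}\,\frac{|I_\ell|}{s_\ell}\lesssim\Big(\frac{u\sqrt\gamma}{s_*}\Big)^{1/2}.
\]
The terms with $\ell<12$ have a bounded sum, so by \eqref{eq:crude} they may be included. Since $\sigma_n\ge1/N$, the zero eigenvalue can be charged to $\sigma_n$, and transitivity gives $G(k_\ell^2)\le3\sum_{j=0}^n\sigma_j/(k_\ell^2+k_j^2)$ for $\ell\le n$. Therefore
\begin{equation}\label{eq:shells}
\cJ(P)\lesssim\sum_{j=0}^n\sqrt{\sigma_j}\sum_{\ell=0}^n\sqrt{\frac{k_\ell}{k_\ell^2+k_j^2}}\lesssim\sum_{j=0}^n\sqrt{\frac{\sigma_j}{k_j}} .
\end{equation}
We conclude that $1-\rho\le2s_*\lesssim u\sqrt\gamma/\cJ(P)^2$.
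\end{proof}

For a single network, $1/f$ omits only finitely many points, and Step 1 is not available. Appendix \ref{app:cycle} proves Theorem \ref{thm:cycle} by using the hyperbolic metric of the sphere punctured at the eigenvalues instead.

\section{Case studies}
\label{sec:cases}

From $G(1)\ge1/3$ and $G(\beta)\le1/\beta$ we always have $\gamma\lesssim\cR(P)\lesssim\sqrt\gamma$. Regular graphs are close to the upper end of this range. The Green function bounds used below are of a known type, see \cite{lyons}. We include the short argument.

\begin{corollary}\label{cor:cases}
Let $P$ be the simple random walk on a connected simple $\Delta$-regular graph.
\begin{enumerate}
\item We have $\cR(P)\gtrsim\sqrt\gamma/\log^2(4/\gamma)$. Moreover, there is a choice of parameters depending only on $N$ for which Theorem \ref{thm:upper} holds with $R\asymp u/(N\log^2N)$.
\item Suppose that for some $D>1$ and $c_0>0$, every ball of radius $r$ other than the whole graph has at least $c_0(r+1)^D$ vertices. Then $\cR(P)\asymp\sqrt\gamma$, with constants depending on $\Delta,D,c_0$.
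\item On the torus $\mathbb Z_a\times\mathbb Z_b$ with $a\ge b\ge3$, we have $\cR(P)\asymp a^{-1}\big(1+b^{-1}\log^2a\big)^{-1}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The reciprocal of $[(\beta I+L)^{-1}]_{ii}$ is the minimum of $\beta\|\varphi\|^2+\varphi^\top L\varphi$ subject to $\varphi_i=1$. Let $T=\{v:\varphi_v\ge1/2\}$, so that $\|\varphi\|^2\ge|T|/4$. If $T$ is the whole graph, the expression is at least $\beta N/4$. Otherwise let $r$ be the distance from $i$ to the complement of $T$. Then $T$ contains the ball of radius $r-1$ around $i$, and summing along a shortest path gives $\varphi^\top L\varphi\ge1/(4\Delta r)$.

1. If $r\ge2$, take every third one among the first $r-1$ vertices of this path. Their neighborhoods are disjoint subsets of $T$, so $|T|\ge\Delta r/6$. If $r=1$, then either $|T|\ge\Delta/2$, or half of the neighbors of $i$ lie outside $T$ and $\varphi^\top L\varphi\ge1/8$. In all cases $\varphi^\top L\varphi\ge1/(24|T|)$. Hence
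\[
G(\beta)\le\max\{5/\sqrt\beta,\ 4/(N\beta)\},\qquad\gamma\ge1/(24N^2).
\]
For the second inequality we took $\varphi$ to be an eigenvector for $\gamma$ with $\varphi_i=\|\varphi\|_\infty=1$. It follows that each term of $\cJ(P)$ is bounded. Also, the data $2^n\in[5N,10N)$ and $g_\ell=40\cdot2^\ell$ are admissible.

2. Now $|T|\ge c_0r^D$. The same two arguments give $G(\beta)\lesssim\beta^{-1/(D+1)}+1/(N\beta)$ and $\gamma\gtrsim N^{-1-1/D}$. Thus $k_\ell G(k_\ell^2)\lesssim k_\ell^{(D-1)/(D+1)}$ for $\ell\le n(P)$, and $\cJ(P)$ is bounded.

3. By \eqref{eq:Gfacts} and \eqref{eq:shells}, $\cJ(P)\asymp\sum_\ell\sqrt{\mu_i([0,4k_\ell^2])/k_\ell}$ on any transitive network. On the torus, $\gamma\asymp a^{-2}$, and counting Fourier modes gives $\mu_i([0,4k_\ell^2])\asymp k_\ell(b^{-1}+k_\ell)$ for $\ell\le n(P)$. So $\cJ(P)\asymp1+b^{-1/2}\log a$.
\end{proof}

The table lists the resulting orders of the mean-square rate per round. The middle column is the upper limit $\gamma$ for every choice of $q$, and the last column is attained by \eqref{eq:alg}.

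\begin{center}
\begin{tabular}{|l|c|c|}\hline
network & ordinary push-sum, at most & with memory\\\hline
cycle $\mathbb Z_N$ & $N^{-2}$ & $1/(N\log^2N)$\\\hline
$\mathbb Z_a\times\mathbb Z_b$, $a\ge b\ge 3$ & $a^{-2}$ & $a^{-1}(1+b^{-1}\log^2a)^{-1}$\\\hline
$\mathbb Z_a^D$, $D\ge2$ fixed & $a^{-2}$ & $a^{-1}$\\\hline
\end{tabular}
\end{center}

In the sense of Theorem \ref{thm:lower}, a family of transitive networks allows full square-root acceleration exactly when $\cJ(P)$ stays bounded. For a torus of length $a$, this requires a width of order at least $\log^2a$.

\begin{thebibliography}{99}
\small
\bibitem{ahlfors} {\sc L.~V. Ahlfors}, {\em Conformal Invariants: Topics in Geometric Function Theory}, McGraw-Hill, 1973.
\bibitem{bamieh} {\sc B.~Bamieh and M.~Filo}, {\em An input-output approach to structured stochastic uncertainty}, IEEE Trans. Automat. Control, 65 (2020).
\bibitem{benezit} {\sc F.~B\'en\'ezit, V.~Blondel, P.~Thiran, J.~N. Tsitsiklis, and M.~Vetterli}, {\em Weighted gossip: Distributed averaging using non-doubly stochastic matrices}, in Proc. IEEE ISIT, 2010, pp.~1753--1757.
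\bibitem{berthier} {\sc R.~Berthier, F.~Bach, and P.~Gaillard}, {\em Accelerated gossip in networks of given dimension using Jacobi polynomial iterations}, SIAM J. Math. Data Sci., 2 (2020).
\bibitem{cao} {\sc M.~Cao, D.~A. Spielman, and E.~M. Yeh}, {\em Accelerated gossip algorithms for distributed computation}, in Proc. 44th Allerton Conference, 2006.
\bibitem{elia} {\sc N.~Elia}, {\em Remote stabilization over fading channels}, Systems Control Lett., 54 (2005).
\bibitem{even} {\sc M.~Even, R.~Berthier, F.~Bach, N.~Flammarion, P.~Gaillard, H.~Hendrikx, L.~Massouli\'e, and A.~Taylor}, {\em A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip}, arXiv:2106.07644, 2021.
\bibitem{g22} {\sc B.~Gerencs\'er}, {\em Computable convergence rate bound for ratio consensus algorithms}, IEEE Control Systems Letters, 6 (2022), pp.~3307--3312.
\bibitem{gg} {\sc B.~Gerencs\'er and L.~Gerencs\'er}, {\em Tight bounds on the convergence rate of generalized ratio consensus algorithms}, IEEE Trans. Automat. Control, 67 (2022), pp.~1669--1684.
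\bibitem{gk24} {\sc B.~Gerencs\'er and M.~Kornyik}, {\em Low complexity convergence rate bounds for the synchronous gossip subclass of push-sum algorithms}, IEEE Control Systems Letters, 8 (2024), pp.~1283--1288.
\bibitem{gk25} {\sc B.~Gerencs\'er and M.~Kornyik}, {\em Low complexity convergence rate bounds for push-sum algorithms with homogeneous correlation structure}, arXiv:2507.16601, 2025.
\bibitem{gk26} {\sc B.~Gerencs\'er and M.~Kornyik}, {\em On convergence rate bounds for Markovian push-sum algorithms}, arXiv:2611.30824, 2026.
\bibitem{iutzeler} {\sc F.~Iutzeler, P.~Ciblat, and W.~Hachem}, {\em Analysis of sum-weight-like algorithms for averaging in wireless sensor networks}, IEEE Trans. Signal Process., 61 (2013), pp.~2802--2814.
\bibitem{kempe} {\sc D.~Kempe, A.~Dobra, and J.~Gehrke}, {\em Gossip-based computation of aggregate information}, in Proc. 44th IEEE FOCS, 2003, pp.~482--491.
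\bibitem{kt} {\sc P.~P. Khargonekar and A.~Tannenbaum}, {\em Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty}, IEEE Trans. Automat. Control, 30 (1985).
\bibitem{liu} {\sc J.~Liu, B.~D.~O. Anderson, M.~Cao, and A.~S. Morse}, {\em Analysis of accelerated gossip algorithms}, Automatica, 49 (2013).
\bibitem{loizou} {\sc N.~Loizou, M.~Rabbat, and P.~Richt\'arik}, {\em Provably accelerated randomized gossip algorithms}, arXiv:1810.13084, 2018.
\bibitem{lucas} {\sc J.~Lucas, S.~Sun, R.~Zemel, and R.~Grosse}, {\em Aggregated momentum: Stability through passive damping}, in Proc. ICLR, 2019.
\bibitem{lyons} {\sc R.~Lyons and S.~Oveis Gharan}, {\em Sharp bounds on random walk eigenvalues via spectral embedding}, Int. Math. Res. Not., 2018.
\bibitem{olshevsky} {\sc A.~Olshevsky}, {\em Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control}, arXiv:1411.4186, 2014.
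\bibitem{yarotsky} {\sc D.~Yarotsky}, {\em Corner gradient descent}, arXiv preprint, 2025.
\bibitem{yi} {\sc J.-W. Yi, L.~Chai, and J.~Zhang}, {\em Convergence rate of accelerated average consensus with local node memory: Optimization and analytic solutions}, IEEE Trans. Automat. Control, 68 (2023).
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Bounds on the transfer function}
\label{app:transfer}

In Appendices \ref{app:transfer} and \ref{app:gain} we use the notation of Section \ref{sec:upper}, and implied constants do not depend on $K$. Note that $1/\nu_0=y_0\ge Kg_0\ge K/3$. We assume throughout that $\nu_0\le1/2$.

Admissibility gives $2^{-1/2}\le d_{\ell+1}/d_\ell\le2^{1/2}$. Hence $y_{\ell+1}\le3y_\ell$ for $\ell<n$, and $y_j\le y_\ell\le4\cdot2^{(\ell-j)/2}y_j$ for $j\le\ell\le n$. It follows that $\nu_{\ell+1}/\nu_\ell\in[1/6,1/2]$ and
\begin{equation}\label{eq:facts}
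\sum_{j\ge\ell}a_j=\frac1{y_\ell^2},\qquad a_\ell\gtrsim\frac{d_\ell}{y_\ell^3},\qquad
\sum_{j\le\ell}\frac1{k_jy_j}\lesssim\frac1{k_\ell y_\ell},\qquad k_\ell y_\ell\le4y_0,\qquad d_\ell\ge k_\ell y_0 .
\end{equation}

Put $\varepsilon=\nu_n/32$, so that $\rho^2=1-2u\varepsilon$. Here we use the variable $s=(z-1)/u$, and write $s=\sigma+\ii\omega$ and $\tau=|s|$. The region $|z|\ge\rho$ becomes
\[
\cD=\{s\in\mathbb C:\ \sigma\ge-\varepsilon-u\tau^2/2\}.
\]
For a function $h$ on the circle $\partial\cD$, parametrized by $z=\rho e^{\ii\phi}$, let $\langle h\rangle=\frac1{2\pi u}\int_{-\pi}^\pi h\,d\phi$. On this circle $u^2\tau^2=(1-\rho)^2+4\rho\sin^2(\phi/2)$. Thus $\tau\gtrsim|\phi|/u$, and for all $r>0$,
\begin{equation}\label{eq:measure}
\langle1_{\{\tau\le r\}}\rangle\lesssim r,\qquad\langle\tau^{-2}1_{\{\tau\ge r\}}\rangle\lesssim1/r,\qquad\omega\,d\phi=u\tau\,d\tau .
\end{equation}
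On $\cD$ we have
\begin{equation}\label{eq:dist}
|s+\nu_j|^2\ge(1-u\nu_j)\tau^2+\nu_j(\nu_j-2\varepsilon),
\end{equation}
with equality on $\partial\cD$. In particular $|s+\nu_j|\asymp\tau+\nu_j$ on $\cD$. Define
\[
Y=\sum_j\frac{a_j}{s+\nu_j},\quad V=\sum_j\frac{a_j}{|s+\nu_j|},\quad A=\sum_j\frac{a_j}{|s+\nu_j|^2},\quad B=\sum_j\frac{a_j\nu_j}{|s+\nu_j|^2},\quad D_\theta=s+\theta Y .
\]
Since $Y=A\bar s+B$,
\begin{equation}\label{eq:reim}
\re D_\theta=\sigma(1+\theta A)+\theta B,\qquad\im D_\theta=\omega(1-\theta A).
\end{equation}
Suppose that $s\in\cD$ and $\tau+\nu_n\asymp\nu_j$. Then $|s+\nu_i|\asymp\nu_j+\nu_i$ for all $i$. Splitting the sums at $i=j$ and using \eqref{eq:facts}, we obtain
\begin{equation}\label{eq:sizes}
V\asymp\frac1{k_jy_j},\qquad A\asymp\frac1{k_j^2},\qquad\frac BA\gtrsim\frac{a_jk_j^2}{\nu_j}\gtrsim\frac{\nu_jd_j}{y_j}\ge y_0\nu_j^2 .
\end{equation}
Every $\tau\le\nu_0$ is covered by some $j$. For $\tau\ge\nu_0$ we have instead
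\begin{equation}\label{eq:large}
V\asymp\nu_0^2/\tau,\qquad A\asymp\nu_0^2/\tau^2 .
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $K$ be large enough, $0\le\ell\le n$ and $k_\ell^2\le\theta<4k_\ell^2$. Then $D_\theta$ has no zero in $\cD$, we have $|D_\theta|\gtrsim\nu_n$ on $\partial\cD$, and
\[
\Theta(\theta):=\left\langle\frac{(\theta+y_0^2\tau^2)V^2+\theta y_0^{-2}}{|D_\theta|^2}\right\rangle\lesssim\frac1{k_\ell d_\ell}.
\]
The last two claims also hold for $\theta=0$, with $\ell=n$.
\end{lemma}

\begin{proof}
Let $\theta>0$. We bound $|D_\theta|$ from below in four ranges.

\emph{(a) Low frequencies: $\tau\le4\varepsilon=\nu_n/8$.} Here $\re Y\ge\frac79V$. The term $j=n$ alone gives $\theta V\ge\frac89\nu_n\ge7\tau$. So $\re D_\theta\ge\theta V/2\gtrsim\nu_n$.

\emph{(b) High frequencies.} For $s\in\cD$ with $\tau\ge\nu_\ell$, we have $V\lesssim\sum_ja_j/(\nu_\ell+\nu_j)\asymp1/(k_\ell y_\ell)$, and so $\theta V\lesssim\nu_\ell$. Hence there is an absolute $C_1\ge1$ such that $|D_\theta|\ge\tau/2$ whenever $\tau\ge C_1\nu_\ell$. We take $K$ so large that $C_1\nu_0\le1/2$.

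\emph{(c) Resonance: $s\in\cD$ and $|1-\theta A|\le1/2$.} Then $A\asymp k_\ell^{-2}$, which by \eqref{eq:sizes} and \eqref{eq:large} forces $\tau+\nu_n\asymp\nu_\ell$. So \eqref{eq:sizes} holds with $j=\ell$, and $B/A\ge16\tau^2$ for large $K$. Also $B/A\ge\nu_n=32\varepsilon$. Therefore $-\sigma\le B/(16A)$, and \eqref{eq:reim} gives
\[
\re D_\theta\ge\Big(\frac12-\frac5{32}\Big)\frac BA\gtrsim\max\Big\{\nu_n,\frac{\nu_\ell d_\ell}{y_\ell}\Big\}.
\]

\emph{(d) The rest of $\partial\cD$.} On $\partial\cD$, the condition $4\varepsilon<\tau<C_1\nu_\ell$ implies $|\sigma|\le\tau/2$, hence $|\omega|\ge\tau/2$. It also implies $V\asymp\tau A$, by \eqref{eq:sizes} and \eqref{eq:large}. Outside resonance, $|1-\theta A|\ge\max\{1/2,\theta A/3\}$. So \eqref{eq:reim} gives $|D_\theta|\gtrsim\max\{\nu_n,\theta V\}$.

These ranges cover $\partial\cD$, so $|D_\theta|\gtrsim\nu_n$ there. A non-real zero in $\cD$ would have $\theta A=1$, which (c) excludes. A real point of $\cD$ satisfies $s\ge-2\varepsilon$ or $s\le-1$. In the first case $D_\theta>0$, by (a) if $s<0$ and trivially otherwise. In the second case all terms of $D_\theta$ are negative. Thus there is no zero in $\cD$.

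We turn to $\Theta$. From \eqref{eq:facts}, \eqref{eq:measure}, \eqref{eq:sizes} and \eqref{eq:large},
\begin{equation}\label{eq:Vsq}
y_0^2\big\langle V^21_{\{\tau\ge\nu_\ell\}}\big\rangle\lesssim y_0^2\sum_{j\le\ell}\frac{\nu_j}{k_j^2y_j^2}\le\sum_{j\le\ell}\frac1{k_jy_j}\lesssim\frac1{k_\ell y_\ell}.
\end{equation}
This handles the term $y_0^2\tau^2V^2$ in the range $\tau\ge C_1\nu_\ell$. In that range the other two terms of the numerator are $\lesssim y_\ell^{-2}$, because $k_\ell y_\ell\le4y_0$. By (b) and \eqref{eq:measure} they contribute $\lesssim y_\ell^{-2}/\nu_\ell=1/(k_\ell y_\ell)$.

For $\tau<C_1\nu_\ell$ we have $y_0^2\tau^2\lesssim\theta$ and $V\gtrsim1/(k_\ell y_\ell)\gtrsim1/y_0$. So the numerator is $\lesssim\theta V^2$. In ranges (a) and (d) the integrand is then $\lesssim1/\theta$, and the contribution is $\lesssim\nu_\ell/\theta\le1/(k_\ell y_\ell)$.

There remain the resonant points with $4\varepsilon<\tau<C_1\nu_\ell$. There $\tau\asymp|\omega|\asymp\nu_\ell$ and $\theta V^2\asymp y_\ell^{-2}$. By the equality in \eqref{eq:dist}, $h=1-\theta A$ is an increasing function of $\tau$ on $\partial\cD$, and at these points
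\[
\frac{dh}{d\tau}=\theta\sum_j\frac{2a_j(1-u\nu_j)\tau}{|s+\nu_j|^4}\gtrsim\frac{k_\ell^2}{\nu_\ell^3}\sum_{j\ge\ell}a_j=\frac1{\nu_\ell}.
\]
By \eqref{eq:measure}, \eqref{eq:reim} and (c), their contribution is at most a constant times
\[
\frac1{y_\ell^2}\int_{\mathbb R}\frac{\nu_\ell\,dh}{\nu_\ell^2h^2+(\nu_\ell d_\ell/y_\ell)^2}=\frac\pi{k_\ell d_\ell}.
\]
As $d_\ell\le y_\ell$, the bound on $\Theta(\theta)$ follows.

For $\theta=0$ we have $|D_0|=\tau\ge\varepsilon$ on $\partial\cD$ and $\Theta(0)=y_0^2\langle V^2\rangle$. The range $\tau\ge\nu_n$ is covered by \eqref{eq:Vsq}. The range $\tau<\nu_n$ contributes $\lesssim y_0^2\nu_n/(k_ny_n)^2\le1/(k_ny_n)$.
\end{proof}

\section{Discussion of the noise}
\label{app:gain}

\begin{proof}[Proof of Lemma \ref{lem:gain}]
Write $\bar M=I+u\bar\Gamma$. On an eigenspace of $L$ with eigenvalue $\theta$, the characteristic polynomial of $\bar\Gamma$ is $D_\theta(s)\prod_j(s+\nu_j)$. Every positive eigenvalue lies in one of the intervals of Lemma \ref{lem:transfer}, so there is no root in $\cD$. For $\theta=0$ the roots are the $-\nu_j\notin\cD$ and the simple root $0$, which is removed by restricting to $\mathcal X_0$. This proves the claim on the spectral radius. Parseval's identity now gives
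\[
Q_\alpha(Z)=\big\langle\,|[(sI-\bar\Gamma)^{-1}Z]_\alpha|^2\big\rangle,\qquad Z\in\mathcal X_0 .
\]
Let $\mathbf D=sI+YL$. In the unscaled variables, $(sI-\bar\Gamma)^{-1}$ maps $(x,m_0,\dots,m_n)$ to the response
\begin{equation}\label{eq:resolvent}
\tilde x=\mathbf D^{-1}\Big(x+\sum_j\frac{a_jm_j}{s+\nu_j}\Big),\qquad\tilde m_\ell=\frac{m_\ell-L\tilde x}{s+\nu_\ell}.
\end{equation}
On $\partial\cD$, each of $\|\mathbf D^{-1}\|$, $|s+\nu_j|^{-1}$, $y_0$ and $n+2$ is $\lesssim1/\nu_n$. Since $\langle1\rangle=1/u$, part 1 follows.

For part 2, Lemma \ref{lem:transfer} and \eqref{eq:Gfacts} show that for every vertex $i$,
\begin{equation}\label{eq:total}
\int\Theta\,d\mu_i\lesssim\sum_{\ell=0}^n\frac{\mu_i([0,4k_\ell^2])}{k_\ell d_\ell}\lesssim\sum_{\ell=0}^n\frac{k_\ell g_\ell}{d_\ell}=\frac1K .
\end{equation}
Normalize so that $\E x_v^2\le1$ and $\E m_{j,v}^2\le y_0^2$ for all $v,j$. Let $\alpha$ be a coordinate held by vertex $i$. The vector $\Gamma_vZ$ is the sum of a message part and a release part, both of zero mass. At the cost of a factor 2 we treat them separately.

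\emph{Messages.} This part adds $x_v\xi_v$ to each $m_\ell$, where $\xi_v=(S-I)e_v$. By \eqref{eq:resolvent}, the response is
\[
\tilde x=x_vY\mathbf D^{-1}\xi_v,\qquad\tilde m_\ell=x_v\frac s{s+\nu_\ell}\mathbf D^{-1}\xi_v .
\]
Jensen's inequality gives $\sum_v\E\xi_v\xi_v^\top\preceq\sum_{v,j}p_{jv}(e_j-e_v)(e_j-e_v)^\top=2L$. Also, $x_v$ is independent of $\xi_v$. Summing the responses over $v$, we get
\[
\sum_v\E|\tilde x_i|^2\le2\int\frac{\theta V^2}{|D_\theta|^2}\,d\mu_i(\theta),\qquad
\frac1{y_0^2}\sum_v\E|\tilde m_{\ell,i}|^2\lesssim\int\frac{\theta y_0^{-2}}{|D_\theta|^2}\,d\mu_i(\theta).
\]

\emph{Releases.} This part adds $\sum_ja_jm_{j,v}e_v$ to $x$ and $-\nu_\ell m_{\ell,v}e_v$ to $m_\ell$. Put $\pi_v=\sum_ja_jm_{j,v}/(s+\nu_j)$. Minkowski's inequality gives $\E|\pi_v|^2\le y_0^2V^2$. The response is
\[
\tilde x=s\pi_v\mathbf D^{-1}e_v,\qquad\tilde m_\ell=-\frac{\nu_\ell m_{\ell,v}e_v+s\pi_vL\mathbf D^{-1}e_v}{s+\nu_\ell}.
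\]
Using $\sum_v|[h(L)]_{iv}|^2=\int|h|^2d\mu_i$, we get
\[
\sum_v\E|\tilde x_i|^2\le\int\frac{y_0^2\tau^2V^2}{|D_\theta|^2}\,d\mu_i(\theta),\qquad
\frac1{y_0^2}\sum_v\E|\tilde m_{\ell,i}|^2\lesssim\frac{\nu_\ell^2}{|s+\nu_\ell|^2}+\int\frac{\theta^2V^2}{|D_\theta|^2}\,d\mu_i(\theta).
\]

Now apply $\langle\cdot\rangle$. By \eqref{eq:measure}, $\langle\nu_\ell^2|s+\nu_\ell|^{-2}\rangle\lesssim\nu_\ell\le3/K$. Since $\theta\le2$, all other terms are controlled by \eqref{eq:total}. Hence $\sum_v\E Q_\alpha(\Gamma_vZ)\lesssim1/K$, which is at most $1/128$ for large $K$.
\end{proof}

\section{Tools for the cycle}
\label{app:cycle}

We use the following classical facts, see \cite{ahlfors}. A domain of the Riemann sphere that omits at least three points carries a hyperbolic metric. Its density $\mathsf h$ satisfies $\nabla^2\log\mathsf h=\mathsf h^2$. Holomorphic maps between such domains, inclusions in particular, do not increase the metric. The disc $|\upsilon|<r$ has density $2r/(r^2-|\upsilon|^2)$.

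The nontrivial eigenvalues of the cycle are $\cos(2\pi j/N)$, $1\le j<N$. Let $\Omega$ be the sphere with these points removed. In this appendix $w$ is a complex variable, and
\[
\Xi(w)=\frac1N\sum_{j=1}^{N-1}\frac{\sin^2(2\pi j/N)}{|w-\cos(2\pi j/N)|^2}.
\]
Write $w=\cos(\kappa+\ii\eta)$ with $\kappa$ real and $\eta=\eta(w)\ge0$. The map $\upsilon\mapsto w=(\upsilon+1/\upsilon)/2$ takes the unit disc conformally onto the complement of $[-1,1]$, and $\eta=-\log|\upsilon|$. So $\eta$ is superharmonic on that complement.

\begin{lemma}\label{lem:cycle}
Let $N$ be larger than an absolute constant. Then:
\begin{enumerate}
\item $(\eta(w)+1/N)^{-1}\lesssim1+\Xi(w)$ for all $w\in\Omega$;
\item if $1/N\le\eta_0\le1$ and $\eta(w)\ge\eta_0$, the hyperbolic distance in $\Omega$ from $1$ to $w$ is at least $\log(N\eta_0)-C$.
\end{enumerate}
\end{lemma}

\begin{proof}
By conjugation we may take $\kappa\in[0,\pi]$. We describe the estimates for $\kappa\le\pi/2$. For $\kappa>\pi/2$, measure angles from $\pi$ and choose them to the left of $\kappa$. We use the identity $|\cos\alpha-\cos\alpha'|=2|\sin\frac{\alpha-\alpha'}2||\sin\frac{\alpha+\alpha'}2|$.

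1. We may assume $\eta\le1$. Let $h=\eta+4\pi/N\le1.1$. The interval $[\kappa+h/2,\kappa+h]$ contains $\gtrsim Nh$ angles $\alpha\in\frac{2\pi}N\mathbb Z$. Each of them has $|w-\cos\alpha|\lesssim h\alpha\lesssim h\sin\alpha$. Hence $\Xi(w)\gtrsim1/h$.

2. Let $\mathsf h(\upsilon)$ be the density of the metric of $\Omega$, pulled back to the unit disc. Consider a point with $\eta=1/N$, where $|dw/d\upsilon|\asymp\kappa+1/N$. Choose three consecutive angles of $\frac{2\pi}N\mathbb Z$ in $[\kappa+2\pi/N,\kappa+8\pi/N]$. Their cosines and $w$ are four points whose mutual distances are all $\asymp(\kappa+1/N)/N$. After an affine rescaling, these quadruples lie in a fixed compact set of quadruples of distinct points. The density of a thrice-punctured sphere depends continuously on the point and the punctures. Comparing $\Omega$ with that larger domain therefore gives $\mathsf h\gtrsim N$ on the circle $|\upsilon|=e^{-1/N}$.

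For a large absolute $C_2$, the density $\mathsf h_0$ of the disc of radius $e^{C_2/N}$ thus satisfies $\mathsf h_0\le\mathsf h$ on this circle. The inequality extends inside, since at an interior positive maximum of $\log(\mathsf h_0/\mathsf h)$ the Laplacian $\mathsf h_0^2-\mathsf h^2$ would be positive. A path from $1$ to $w$ has to cross from the level $\eta=1/N$ to the level $\eta=\eta_0$. Its length is therefore at least
\[
\int_{1/N}^{\eta_0}\frac{d\eta}{\sinh(\eta+C_2/N)}\ge\log(N\eta_0)-C.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cycle}]
The stated order is attained by Corollary \ref{cor:cases}. For the converse, let $\varrho(\Pi,P)<\rho<1$ and $\Psi=1/f$. By Proposition \ref{prop:secular}, $\Psi$ maps a neighborhood of $|z|\ge\rho$ holomorphically into $\Omega$, and $\Psi(1)=1$. The function $\Xi\circ\Psi$ is subharmonic there. By \eqref{eq:secular}, its mean over each circle $|z|=r\ge\rho$ is at most $u$, and
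\begin{equation}\label{eq:pointwise}
\Xi(\Psi(z))\le u\,\frac{|z|+\rho}{|z|-\rho}\qquad(|z|>\rho).
\end{equation}
Since $\Xi(1)\ge N^{-1}\cot^2(\pi/N)\gtrsim N$, taking $z=1$ gives
\begin{equation}\label{eq:nolog}
1-\rho\lesssim u/N .
\end{equation}
This settles bounded $N$, so let $N$ be large.

Put $r_1=1+C_3u/N$ and $r_2=1+2C_3u/N$. For $|z|\ge r_1$, \eqref{eq:pointwise} gives $\Xi(\Psi(z))\le1+2N/C_3$. If $C_3$ is a large absolute constant, part 1 of Lemma \ref{lem:cycle} shows that $\eta(\Psi(z))\ge1/N$ on $|z|\ge r_1$. So $\eta\circ\Psi$ is superharmonic in this region, and $1/\eta\lesssim1+\Xi$ on its image. In particular,
\[
\int_{-u}^u\frac{d\phi}{\eta(\Psi(r_1e^{\ii\phi}))}\lesssim u .
\]
The Poisson kernel of $|z|>r_1$ at the point $r_2$ is $\gtrsim(u/N)/((u/N)^2+\phi^2)$. Superharmonicity and the Cauchy--Schwarz inequality give
\[
\eta(\Psi(r_2))\gtrsim\frac1u\left(\int_{-u}^u\sqrt{\frac{u/N}{(u/N)^2+\phi^2}}\;d\phi\right)^2\gtrsim\frac{\log^2N}N .
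\]
By part 2 of Lemma \ref{lem:cycle}, the distance in $\Omega$ between $\Psi(1)$ and $\Psi(r_2)$ is at least $\log(\log^2N)-C$. It cannot exceed the hyperbolic distance between $1$ and $r_2$ in $|z|>\rho$. By \eqref{eq:nolog}, the latter is
\[
\log\frac{(r_2-\rho)(1+\rho)}{(r_2+\rho)(1-\rho)}\le\log\frac{Cu}{N(1-\rho)} .
\]
Hence $1-\rho\lesssim u/(N\log^2N)$. Letting $\rho$ decrease to $\varrho(\Pi,P)$ completes the proof.
\end{proof}

\end{document}
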